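\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newcommand{\EX}{\mathbf{E}}
\newcommand{\PR}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Alg}{\textsc{PoolTrack}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Resource Pooling for Smooth Streaming:\\ Tight Bounds on Buffer Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station that sees all playout buffers can make $n$ streams pause about as rarely as if they shared one buffer. We determine how much uplink feedback this takes. Consider a critically loaded multi-channel downlink with independent Bernoulli frame requests, whose rates are bounded away from $0$ and $1$, and with i.i.d.\ fading that satisfies a pooling condition. With $K\ge1$ reports per user on average, and a horizon $T$ that is long enough relative to $K$ and $n$, the least expected number of pauses is $1+\Theta(\min\{\sqrt{n/K},\,n/K\})$ times that of the shared buffer. The constants do not depend on $n$, $K$ or $T$. One-bit reports achieve this for known rates, and unknown rates add $O(\log T)$ longer reports per user. The converse allows reports of any length and timing. Prescheduled reports cannot beat $1+\Omega(\sqrt{n/K})$.

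We also treat a fixed overloaded downlink without fading, with smooth concave costs of pausing, a unique fluid optimum, and known rates and horizon. For $r$ between a multiple of $\log T$ and a small power of $T$, regret $r$ against a clairvoyant scheduler takes $\Theta(\sqrt T/r)$ reports if the fully served users fill the capacity exactly, and $\Theta(\log(\log T/\log r))$ reports otherwise.
\end{abstract}

\section{Introduction}
Media players guard against randomness by storing content ahead of playback. In a fully loaded cell this reserve is scarce, and a frame stored at one user cannot prevent a pause at another. If $n$ users could draw on one shared buffer, they would suffer on the order of $\sqrt{nT}$ pauses in $T$ epochs. With separate buffers and a fixed division of capacity, the order is $n\sqrt T$. A base station (BS) that sees the buffers can close this gap by steering data to those that run low. However, the buffers belong to the application layer, and every look at them costs an uplink message. Bhimaraju, Zacharias and Chatterjee \cite{BZC} raised this difficulty and sought policies that do well over finite horizons with infrequent feedback.

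In this work, we find the tradeoff between feedback and pauses up to constant factors, for independent Bernoulli requests at critical load. Over a sufficiently long session, coming within a factor $1+\gamma$ of the shared buffer, for $0<\gamma\le1$, takes at most $O(n/\gamma)$ reports per user. For small $\gamma$ this many are necessary. The number does not grow with the length of the session, but it does grow with the number of users. It is needed even when all statistics are known. We then use this law to find the feedback needed for the non-convex objective of \cite{BZC}, in an overloaded cell with no fading, smooth costs and a unique fluid optimum.

\subsection{Related literature}
The shared-buffer bound comes from the work of Hou and Hsieh \cite{HH15,HH18}, whose policies attain it in the diffusion limit when the scheduler knows the buffers. Singh and Kumar \cite{SK} give optimal decentralized policies that act on buffer states. The closest work is \cite{BZC}, from which we take the model. For rates on a finite grid and no fading, its algorithm uses $O(\log T)$ prescheduled bits per user and exceeds the fluid optimum by $O(T^{2/3}\log T)$ pauses. Long-run concave costs are studied further in \cite{BCV}.

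Messaging tradeoffs are also studied in load balancing \cite{GTZ,MK}. Mendelson and Kuang \cite{MK} let a server report when the dispatcher's estimate is off by $\delta$, which gives a message rate $O(1/\delta^2)$. We use such error-triggered reports, which are classical in control \cite{AB}. From distributed counting \cite{CMY,LRV,FO} we borrow the idea of a tolerance proportional to the tracked quantity. There it allows a random walk to be tracked within a fixed relative error using $O(\sqrt T\log T)$ messages. The polling times in Theorem~\ref{thm:concave}(b) follow the re-solving schedules of revenue management \cite{BW,LWZ}. Our results differ from these works in the following ways.
\begin{itemize}
\item The converse bounds pauses directly. It does not assume that the BS tracks the buffers, and it allows information to be conveyed by timing and by silence.
\item The upper and lower bounds match in $n$, $K$ and $T$ together. A constant tolerance $\delta$ costs order $T/\delta^2$ reports per user. We show that the right order is $\min\{T/\delta^2,\sqrt{nT}/\delta\}$.
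\item In \cite{BW,LWZ}, $O(\log\log T)$ re-solves suffice even for degenerate instances, with the state observed for free. When observations are counted, degenerate streaming instances need polynomially many.
\end{itemize}

Sec.~\ref{sec:model} gives the model. Sec.~\ref{sec:known} presents the tradeoff, the algorithm and the converse. Sec.~\ref{sec:unknown} treats unknown rates, Sec.~\ref{sec:concave} treats concave costs, and Sec.~\ref{sec:conclusion} concludes. The main text sketches the arguments, and the appendices contain the full proofs.

\section{System Model and Objective}\label{sec:model}
A BS streams to $n\ge2$ users over $m$ channels in epochs $t=1,\dots,T$, where $T\ge2$. Data are measured in frames. In epoch $t$, channel $j$ can carry $h_{ij}(t)\in[0,1]$ frames to user $i$, and it may be time-shared in any proportions. The columns $(h_{1j}(t),\dots,h_{nj}(t))$ take finitely many values and are i.i.d.\ over $j$ and $t$. The BS knows their law and sees them at the start of the epoch. The services $S_i(t)\ge0$ therefore satisfy
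\[
\sum_iS_i(t)\le c(t):=\sum_j\max_ih_{ij}(t).
\]
Let $c=\EX\,c(t)$.

After the service, player $i$ requests $F_i(t)\in\{0,1\}$ frames. Its buffer is unlimited, starts at $Q_i(0)=0$, and evolves as
\[
Q_i(t)=Q_i(t-1)+S_i(t)-F_i(t)\,\mathbf 1\{F_i(t)\le Q_i(t-1)+S_i(t)\}.
\]
A request that is not met is a \emph{pause}. Let $\psi_i(t)$ count the pauses of user $i$ up to epoch $t$, and let $\psi=\sum_i\psi_i$.

The BS does not see requests or buffers. At the end of an epoch, each user may send one \emph{report}, which arrives without error before the next epoch. Whether it does so, and what it says, may depend on its own history and on anything the BS has broadcast. Broadcasts are free. The BS acts on the channel states and reports seen so far. All parties may use a random seed drawn at time $0$. We write $\F_t$ for the history of the whole system through epoch $t$, including the seed.

A policy has \emph{budget} $K$ if the expected total number of reports is at most $nK$. It is \emph{prescheduled} if each user's reporting epochs are fixed in advance. Our first objective is to minimize $\EX\psi(T)$ for a given budget.

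\subsection{Assumptions}
Fix $\eta\in(0,1/2]$. Outside Sec.~\ref{sec:concave} and Appendix~\ref{app:concave}, $C$ and the constants in $O$, $\Omega$ and $\Theta$ depend only on $\eta$. The value of $C$ may change between occurrences.

{\bf A1:} The $F_i(t)$ are independent of each other and of the channels, with $\PR(F_i(t)=1)=p_i\in[\eta,1-\eta]$. Also, $c(t)\le n$.

{\bf A2 (pooling):} For every $\alpha\in[\eta/2,2]^n$ with $\sum_i\alpha_i=c$, some rule gives each user $i$ mean service $\alpha_i$ by dividing each channel among its best users, as a function of that channel's column alone.

{\bf A2} is immediate without fading, that is, when all $h_{ij}(t)$ equal one constant. It also holds for the fading of \cite{BZC}, in which users independently see the top rate with probability at least $\bar h>0$, once $n$ exceeds a constant depending on $\eta$ and $\bar h$ (Appendix~\ref{app:walk}). The load is \emph{critical} if $\sum_ip_i=c$.

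\subsection{A benchmark}
Define the \emph{lead} of user $i$ as $Y_i(t)=\sum_{s\le t}(S_i(s)-F_i(s))$. Put
\[
W(t)=\sum_{s\le t}\Big(c(s)-\sum_iF_i(s)\Big),\qquad M(t)=\max_{0\le s\le t}(-W(s)),\qquad X(t)=W(t)+M(t).
\]
A single buffer shared by all users would hold $X(t)$ frames and would have fallen short by $M(t)$ frames. Neither quantity depends on the policy.

\begin{lemma}\label{lem:bench}
For every schedule, $Q_i=Y_i+\psi_i$ and $\psi_i(t)=\lceil\max_{0\le s\le t}(-Y_i(s))\rceil$. Hence $\psi(T)\ge M(T)$. Under {\bf A1} at critical load, $\EX M(T)=\Theta(\sqrt{nT})$.
\end{lemma}

\section{Known $\{p_i\}$: the price of limited feedback}\label{sec:known}
For $K\ge1$, let
\[
\rho=\min\big\{\sqrt{T/K},\ \sqrt{nT}/K\big\}.
\]
Our main result says that $\rho$ is the order of the unavoidable number of excess pauses per user.

\begin{theorem}\label{thm:main}
Assume {\bf A1--A2} and critical load. If $K\ge1$ and $\rho\ge C\log(nT)$, then
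\[
\inf_{\text{budget }K}\ \frac{\EX\psi(T)}{\EX M(T)}=1+\Theta\Big(\min\Big\{\sqrt{\frac nK},\ \frac nK\Big\}\Big).
\]
Over prescheduled policies, the infimum is $1+\Omega(\sqrt{n/K})$.
\end{theorem}

The behavior changes at $K\approx n$. Below this point, the feedback recovers only part of the pooling gain. Above it, the timing of reports matters. A small relative excess $\gamma$ costs $\Theta(n/\gamma)$ well-timed reports per user, but $\Omega(n/\gamma^2)$ prescheduled ones.

\subsection{\Alg\ for pooling with one-bit reports}
\Alg\ (Alg.~\ref{alg}) maintains estimates $x$ of $X$ and $y$ of $M$. It sets a target lead $g_i$ that gives user $i$ an equal share of the reserve and a share $\theta_i$ of the shortfall. A user reports when its lead strays from the target by the current tolerance. The BS then changes that user's rate slightly, until the user reports that it is back on target. The tolerance grows with the reserve of the whole cell, so users are mostly silent when that reserve is large. In this section, $\hat p(t)=p$.

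\begin{algorithm}[h]
\caption{\Alg}\label{alg}
{\bf Input:} $\delta>0$ and weights $\theta_i\ge0$ with $\sum_i\theta_i=1$

{\bf Initialize:} $\theta_{\max}=\max_i\theta_i$, \ $\eps=\eta/(4n\theta_{\max})$, \ $x(0)=y(0)=g_i(0)=0$, \ $u_i(1)=0$
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE $z\leftarrow x(t-1)+c-\sum_i(\hat p_i(t)+\eps u_i(t))$
\STATE $x(t)\leftarrow\max(z,0)$ and $y(t)\leftarrow y(t-1)+\max(-z,0)$
\STATE Broadcast $g_i(t)=x(t)/n-\theta_iy(t)$ and $\Delta(t)=\delta+x(t)/(100n)$
\STATE Serve by the rule of {\bf A2} for $\alpha_i(t)=\hat p_i(t)+\eps u_i(t)+g_i(t)-g_i(t-1)$
\STATE Each user $i$ computes $e_i(t)=g_i(t)-Y_i(t)$ and acts as follows:
\STATE \quad if $u_i(t)=0$ and $|e_i(t)|\ge\Delta(t)$, report $u_i(t+1)=\operatorname{sign}e_i(t)$
\STATE \quad if $u_i(t)\ne0$ and $u_i(t)e_i(t)\le0$, report that $u_i(t+1)=0$
\STATE \quad otherwise stay silent, and $u_i(t+1)=u_i(t)$
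\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Assume {\bf A1--A2}, $\sum_ip_i\le c$ and $\delta\ge C(n\theta_{\max})^2\log(nT)$. Under \Alg, with probability at least $1-1/(2T)$,
\begin{equation}\label{eq:pauses}
\psi_i(T)\le\theta_i\big(M(T)+2n\delta\big)+3\delta\quad\text{for all }i.
\end{equation}
Each report has one bit, and the budget is at most $C\min\{T/\delta^2,\sqrt{nT}/\delta\}+\frac12$.
\end{theorem}

The proof (Appendix~\ref{app:upper}) shows that a user reports at a rate of about $\Delta(t)^{-2}$. The tolerance is of order $\delta$ only while $X(t)=O(n\delta)$, which happens for $O(\delta\sqrt{nT})$ epochs. One difficulty is that a user's correction can shrink everyone's tolerance and so trigger more reports. We show that this effect accounts for only a fixed fraction of all reports.

\subsection{A converse for all reporting schemes}
\begin{theorem}\label{thm:lower}
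Assume {\bf A1}, critical load, $K\ge1$ and $\rho\ge C$. Every policy with budget $K$ has $\EX[\psi(T)-M(T)]\ge n\rho/C$. If it is prescheduled, then $\EX[\psi(T)-M(T)]\ge n\sqrt{T/K}/C$.
\end{theorem}

If most users are silent for $\tau$ epochs, their leads drift apart, and about $n\sqrt\tau$ frames end up stored in some of the buffers. If the shared buffer is nearly empty at that time, these frames were paid for by extra pauses. The loss is temporary if $W$ later falls far enough to use them, and permanent otherwise. No policy knows which low point of $W$ will be the last, so it must pay for reports at a constant fraction of them. Appendix~\ref{app:lower} makes this precise.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run \Alg\ with $\theta_i=1/n$ and with $\delta$ a large constant multiple of $\rho$. The budget is at most $K/2+1/2\le K$. Summing \eqref{eq:pauses}, and using $\psi(T)\le nT$ on the exceptional event, gives $\EX[\psi(T)-M(T)]\le5n\delta+n/2$. Theorem~\ref{thm:lower} gives the lower bounds. Divide by $\EX M(T)=\Theta(\sqrt{nT})$.
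\end{proof}

\section{Unknown $\{p_i\}$}\label{sec:unknown}
Suppose the BS knows only that $p$ lies in $\mathcal P=\{p\in[\eta,1-\eta]^n:\sum_ip_i\le c\}$. At epochs $1,2,4,\dots$, each user also reports its number of requests so far. Let $\hat p(t)$ be the Euclidean projection onto $\mathcal P$ of the last empirical rates reported before epoch $t$. Let $\hat p(1)$ be any point of $\mathcal P$.

\begin{theorem}\label{thm:unknown}
With these estimates, Theorem~\ref{thm:upper} holds for every $p\in\mathcal P$ with the budget increased by $C\log T$. The scheduled reports have $O(\log T)$ bits, and all others have one bit.
\end{theorem}

No grid or separation of the rates is needed. For $K\ge C\log T$, not knowing the rates changes only the constants in Theorem~\ref{thm:main}.

\section{Overload: non-convex costs and a dichotomy}\label{sec:concave}
We now take up the objective of \cite{BZC}. The cost of a schedule is $Tf(\psi_1(T)/T,\dots,\psi_n(T)/T)$, where $f(\kappa)=\sum_iV_i(\kappa_i)$. The fluid problem is to minimize $f$ over
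\[
\mathcal K=\Big\{\kappa:\ 0\le\kappa_i\le p_i,\ \ \sum_i(p_i-\kappa_i)\le c\Big\}.
\]

{\bf A3:} There is no fading, and $1\le c<\sum_ip_i$. Each $V_i$ is concave, non-decreasing and twice continuously differentiable on $[0,1]$. The fluid problem has a unique minimizer $\kappa^*$.

By concavity, $\kappa^*$ is a vertex of $\mathcal K$. By monotonicity and uniqueness, it uses all the capacity. So the users in $A=\{i:\kappa_i^*=0\}$ are fully served, at most one user is partly served, and the others receive nothing. We call the instance an \emph{exact fit} if $\sum_{i\in A}p_i=c$. This case arises naturally. Under the normalization $V_i(0)=0$, $V_i(p_i)=Vp_i$ of \cite{BZC}, any set of users whose rates sum to $c$ is optimal.

The \emph{regret} of a policy is its expected cost minus that of the best schedule that knows all requests in advance. Let $N^*(r)$ be the infimum of the expected total number of reports over policies that know $T$ and $p$ and have regret at most $r$.

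\begin{theorem}\label{thm:concave}
Fix an instance satisfying {\bf A1} and {\bf A3}, and let constants depend on it. For all large $T$:
\begin{enumerate}
\item[(a)] For an exact fit, $N^*(r)=\Theta(\sqrt T/r)$ whenever $C\log T\le r\le\sqrt T/\log T$.
\item[(b)] Otherwise, $N^*(r)=\Theta\big(\log(\log T/\log r)\big)$ whenever $C\log T\le r\le T^{1/C}$.
\end{enumerate}
The same orders hold if $p$ is unknown but lies on a known finite grid.
\end{theorem}

Thus logarithmic regret is always attainable under {\bf A1} and {\bf A3}. It takes $\Theta(\sqrt T/\log T)$ reports for an exact fit and $\Theta(\log\log T)$ reports otherwise. The reason for the difference is that a partly served user can lend capacity early and be repaid late. The users in $A$ then build safety stocks, and feedback is needed only to run these down near the end. An exact fit has no such lender, so Theorem~\ref{thm:lower} applies to $A$. The proof is in Appendix~\ref{app:concave}.

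\section{Conclusion}\label{sec:conclusion}
In our critically loaded model, the feedback needed to pool playout buffers is set by the number of users and the desired accuracy, once the session is long enough. Learning the rates adds little to it. In overload, under {\bf A3}, the feedback needed depends sharply on whether some user is partly served. Our proofs use requests that are independent over time, and they do not identify leading constants. Theorem~\ref{thm:concave} does not cover fading or ties between fluid optima.

\appendices
\section{Proof of Lemma~\ref{lem:bench} and auxiliary facts}\label{app:walk}
The identity $Q_i=Y_i+\psi_i$ follows by summing the buffer recursion. A pause occurs at $t$ exactly when $-Y_i(t)>\psi_i(t-1)$. Since $-Y_i$ rises by at most $1$ per epoch, the formula for $\psi_i$ follows by induction. As $\sum_iY_i\le W$, we get $\psi(T)\ge M(T)$. The last claim is part (i) below. Put $\beta=\eta(1-\eta)$, and continue the walk $W$ past $T$ when needed.

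\begin{lemma}\label{lem:walk}
Assume {\bf A1}. At critical load:
\begin{enumerate}
\item[(i)] $\sqrt{nT}/C\le\EX M(T)\le3\sqrt{nT}$.
\item[(ii)] If $n\le v\le\sqrt{nT}$ and $t\le T$, then $\PR(M(t)\le v)$ and $\PR(X(t)\le v)$ are at least $v/(8\sqrt{nT})$.
\item[(iii)] If $v\ge n$ and $\ell\ge48v^2/(\beta n)$, then $\PR(M(\ell)>v)\ge1/4$.
\end{enumerate}
Whenever $\sum_ip_i\le c$:
\begin{enumerate}
\item[(iv)] If $v\ge n$, then $\sum_{t=0}^{T-1}\EX(v+X(t))^{-2}\le C\sqrt{T/n}\,/v$.
\end{enumerate}
\end{lemma}
\begin{proof}
The capacity $c(t)$ is a sum of independent $[0,1]$ variables, so its variance is at most $c\le n$. At critical load, the steps of $W$ thus have mean zero, size at most $n$, and variance in $[\beta n,2n]$. Also, a sum $Z$ of $k$ distinct centered requests has $\EX Z^2\ge\beta k$ and $\EX Z^4\le k^2$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\EX Z^+=\EX(-Z)^+=\tfrac12\EX|Z|\ge\frac{(\EX Z^2)^{3/2}}{2(\EX Z^4)^{1/2}}\ge\tfrac12\beta^{3/2}\sqrt k .
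\end{equation}

(i) The upper bound is Doob's $L^2$ inequality. For the lower bound, use $M(T)\ge(-W(T))^+$, average out the channels by Jensen's inequality, and apply \eqref{eq:holder}.

(ii) By optional stopping, $W$ reaches $[2\sqrt{nT},\infty)$ before $(-\infty,-v)$ with probability at least $v/(v+n+2\sqrt{nT})\ge v/(4\sqrt{nT})$. By Kolmogorov's inequality, it then falls by more than $2\sqrt{nT}$ within $T$ steps with probability at most $1/2$. This proves the bound for $M$. By time reversal, $X(t)$ has the law of $\max_{s\le t}W(s)$, and the same argument applies to $-W$.

(iii) When $W$ first leaves $[-v,v]$, we have $|W|\le2v$. By optional stopping, the exit time has mean at most $4v^2/(\beta n)$, and the exit is downward with probability at least $1/3$. By Markov's inequality, the exit time exceeds $\ell$ with probability at most $1/12$.

(iv) Since $X(t)=\max_{s\le t}(W(t)-W(s))$, centering the steps can only lower $X$. So assume that a step $\zeta$ has mean zero. We still have $\zeta\le n$, and \eqref{eq:holder} with Jensen's inequality gives $\EX(\zeta^+)^2\ge n/C$. Let $\phi(z)=z/v-\log(1+z/v)$ for $z\ge0$, and $\phi(z)=0$ for $z<0$. This function is convex and continuously differentiable, with $\phi''(z)=(v+z)^{-2}$ for $z>0$. Since $X(t+1)=(X(t)+\zeta)^+$,
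\[
\EX[\phi(X(t+1))-\phi(X(t))\mid X(t)]\ge\frac{\EX(\zeta^+)^2}{2(v+X(t)+n)^2}\ge\frac{n}{C(v+X(t))^2}.
\]
Sum over $t$ and use $\EX\phi(X(T))\le\EX X(T)/v=\EX M(T)/v\le3\sqrt{nT}/v$.
\end{proof}

\emph{Verification of {\bf A2} for independent fading.} By max-flow min-cut, the required rule exists if, for each nonempty proper set $I$ of users, $\sum_{i\in I}\alpha_i$ is at most the mean capacity of the channels having a best user in $I$. That capacity is at least $c(1-(1-\bar h)^{|I|})$. On the other side,
\[
\sum_{i\in I}\alpha_i\le\min\{2|I|,\ c-\eta(n-|I|)/2\},\qquad \eta n/2\le c\le n.
\]
Choose $k_0$ with $(1-\bar h)^{k_0}\le\eta/4$. The condition then holds for $k_0<|I|\le n/2$. It holds for $|I|\le k_0$ once $2k_0\le\eta n\bar h/2$, and for $|I|>n/2$ once $n(1-\bar h)^{n/2}\le\eta/2$.

\section{Proofs of Theorems~\ref{thm:upper} and \ref{thm:unknown}}\label{app:upper}
We treat both theorems together. Let $b_i(t)=p_i-\hat p_i(t)$, which is zero for known rates, and let $\Delta(0)=\delta$.

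\subsection{Feasibility and noise}
The increments of the $g_i$ sum to $z-x(t-1)$, so $\sum_i\alpha_i(t)=c$. Since $\hat p(t)\in\mathcal P$,
\[
-n\eps\le z-x(t-1)\le n(1-\eta+\eps).
\]
Hence each increment of $g_i$ lies between $-n\eps\theta_{\max}=-\eta/4$ and $1-\eta+\eps$. As $\eps\le\eta/4$, we get $\alpha_i(t)\in[\eta/2,2]$, and {\bf A2} applies. All capacity is used, so $\sum_iY_i=W$. The tolerance $\Delta(t)$ is $\F_{t-1}$-measurable, and
\begin{equation}\label{eq:drop}
\Delta(t-1)-\Delta(t)\le\frac{\eps}{100n}\sum_i|u_i(t)|\le\frac{\eps}{100}.
\end{equation}
The errors satisfy
\[
e_i(t)=e_i(t-1)+\xi_i(t)-\eps u_i(t),\qquad \xi_i(t)=F_i(t)-\hat p_i(t)-\big(S_i(t)-\alpha_i(t)\big).
\]

Let $L=C_0\eps^{-2}\log(nT)$ with $C_0$ a large constant. The hypothesis on $\delta$ lets us assume $\delta\ge6L$. Let $\sigma$ be the first $t\le T$ at which
\begin{equation}\label{eq:window}
\Big|\sum_{k=s+1}^t\xi_i(k)\Big|\le\frac{\eps(t-s)}2+L
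\end{equation}
fails for some $i$ and some $0\le s<t$. Set $\sigma=T+1$ if there is no such $t$. We claim that $\PR(\sigma\le T)\le1/(2T)$.

Given $\F_{t-1}$, the variable $\xi_i(t)-b_i(t)$ is a signed sum of centered independent $[0,1]$ variables whose means total at most $3$. So its variance is at most $3$, and its moment generating function at $a\in[-1,1]$ is at most $e^{3a^2}$. Take $a=\pm\eps/12$. The sum of these variables over a window of length $k$ then exceeds $\eps k/4+L/2$ in absolute value with probability at most $2e^{-\eps L/24}$. For known rates, a union bound proves the claim.

For unknown rates, Hoeffding's inequality shows that, with probability at least $1-1/(4T)$, all reported empirical rates based on at least $L/4$ epochs are within $\eps/8$ of the truth. The projection onto $\mathcal P$ subtracts a common amount from all coordinates and clips them to $[\eta,1-\eta]$. That amount is the least nonnegative one that makes the sum at most $c$, so on this event it is at most $\eps/8$. Thus $|b_i(t)|\le\eps/4$ for $t>L/2$, and the biases contribute at most $\eps k/4+L/2$ to any window. The claim follows. Projection onto a convex set is nonexpansive, so we also have
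\begin{equation}\label{eq:bias}
\EX\sum_ib_i(t)^2\le n/t.
\end{equation}

\subsection{Corrections and pauses}
Call epoch $t$ \emph{idle} for user $i$ if $u_i(t)=0$. A \emph{correction} is a maximal run of epochs that are not idle. It is \emph{triggered} in the idle epoch that precedes it.

\begin{lemma}\label{lem:corr}
The following hold for each user and for $t\le T$.
\begin{enumerate}
\item[(a)] If a correction ends at $t<\sigma$, then $|e_i(t)|\le\delta/3$. If $t\le\sigma$ is idle, then $|e_i(t-1)|\le\Delta(t-1)$.
\item[(b)] If $t<\sigma$, then $|e_i(t)|\le2\Delta(t)$.
\item[(c)] The sum of $\eps/\Delta(t)$ over the epochs $t\le\sigma$ of any one correction is at most $8$.
\end{enumerate}
\end{lemma}
\begin{proof}
Before $\sigma$, \eqref{eq:window} limits each step of $e_i$ to $2L\le\delta/3$. A correction ends when $e_i$ reaches or crosses zero, which gives the first part of (a). An idle epoch follows time $0$, the end of a correction, or an idle epoch with no trigger. This gives the second part.

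Consider a correction with sign $u$, triggered at $s<\sigma$, and put $\Delta_0=\Delta(s-1)$. By (a), $ue_i(s)\le\Delta_0+2L$. So for $t=s$ and for each epoch $t<\sigma$ of the correction, \eqref{eq:window} gives
\begin{equation}\label{eq:decay}
-2L\le ue_i(t)\le\Delta_0+3L-\eps(t-s)/2.
\end{equation}
By \eqref{eq:drop}, $\Delta(t)\ge\Delta_0-\eps(t-s+1)/100$. Hence $|e_i(t)|\le\Delta(t)+4L\le2\Delta(t)$. In all other epochs $|e_i(t)|<\Delta(t)$. This proves (b).

If $t\le\sigma$ belongs to the correction, then $ue_i(t-1)>0$. By \eqref{eq:decay}, $\eps(t-s+1)\le2\Delta_0+6L+2\eps\le4\Delta_0$. So there are at most $4\Delta_0/\eps$ such epochs, and $\Delta(t)\ge\Delta_0/2$ in each. This proves (c).
\end{proof}

Suppose $\sigma=T+1$. By (b), $Y_i(t)\ge x(t)/n-\theta_iy(t)-2\Delta(t)\ge-\theta_iy(T)-2\delta$. Lemma~\ref{lem:bench} gives
\begin{equation}\label{eq:psiy}
\psi_i(T)\le\theta_iy(T)+3\delta.
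\end{equation}
Next, for $t<\sigma$,
\begin{equation}\label{eq:Wxy}
|W(t)-x(t)+y(t)|=\Big|\sum_ie_i(t)\Big|\le2n\delta+x(t)/50.
\end{equation}
Whenever $y$ increases, $x=0$. So $y(T)\le M(T)+2n\delta$, and \eqref{eq:pauses} follows.

\subsection{Counting reports}
Let $N$ be the total number of corrections triggered before $\sigma$. Below, sums over $t$ run over $1\le t\le\min(\sigma,T)$ unless indicated otherwise. Put $d(t)=(\Delta(t-1)-\Delta(t))^+/\Delta(t)\le1$. By \eqref{eq:drop} and Lemma~\ref{lem:corr}(c),
\begin{equation}\label{eq:self}
\sum_td(t)\le\frac{8N}{100n}.
\end{equation}

Let $\varphi_i(t)=e_i(t)^2/\Delta(t)^2$, and add up its increments over all idle epochs of all users. The sum telescopes on each idle run. A run that ends in a trigger ends with $\varphi_i\ge1$. A user's first run starts from $0$. Each later run follows a correction and starts from at most $1/9$, by Lemma~\ref{lem:corr}(a). So the total is at least $8N/9$.

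The event that $t\le\sigma$ and $t$ is idle for user $i$ lies in $\F_{t-1}$. On it, $|e_i(t-1)|\le\Delta(t-1)\le2\Delta(t)$, and the conditional second moment of $\xi_i(t)$ is at most $4$. Therefore
\begin{align*}
\EX[\varphi_i(t)-\varphi_i(t-1)\mid\F_{t-1}]
&\le\frac{4|b_i(t)|}{\Delta(t)}+\frac4{\Delta(t)^2}+(1+d(t))^2-1\\
&\le2b_i(t)^2+\frac6{\Delta(t)^2}+3d(t).
\end{align*}
Summing over $i$ and $t$, and using \eqref{eq:self}, gives
\begin{equation}\label{eq:count}
\Big(\frac89-\frac{24}{100}\Big)\EX N\le2\,\EX\sum_{t,i}b_i(t)^2+6n\,\EX\sum_t\Delta(t)^{-2}.
\end{equation}
The first term on the right is zero for known rates. For unknown rates it is $O(n\log T)$, by \eqref{eq:bias}.

Clearly $\sum_t\Delta(t)^{-2}\le T/\delta^2$. For a second bound, let $t<\sigma$. Then \eqref{eq:Wxy} gives $M(t)\le y(t)+2n\delta$, and hence $X(t)\le2x(t)+4n\delta$. So $n\delta+X(t)\le200n\Delta(t)$. Using $\Delta(t)\ge\Delta(t-1)/2$ and Lemma~\ref{lem:walk}(iv),
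\[
\EX\sum_t\Delta(t)^{-2}\le Cn^2\sum_{t=0}^{T-1}\EX(n\delta+X(t))^{-2}\le C\sqrt{nT}/\delta.
\]
If $\sigma=T+1$, there are at most $2N$ unscheduled reports. Otherwise there are at most $nT$, which adds at most $1/2$ to the budget. Unknown rates need at most $1+\log_2T$ scheduled reports per user. This proves both theorems.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We prove the bound for a stronger BS, which may choose any $S_i(t)\ge0$ with $\sum_iS_i(t)\le c(t)$. Giving unused capacity to user $1$, while leaving all reports unchanged, does not increase pauses. So assume that all capacity is used. The total content $Q=\sum_iQ_i$ then satisfies $Q=W+\psi$.

\subsection{The effect of silence}
\begin{lemma}\label{lem:silent}
Fix a user $i$ and epochs $t+1,\dots,t+\tau$. Under any policy and at any load, there is a random variable $\tilde Z_i$ that equals $Y_i(t+\tau)-Y_i(t)$ whenever $i$ is silent in these epochs, and that satisfies $\PR(\tilde Z_i\in I\mid\F_t)\le C(|I|+1)/\sqrt\tau$ for every $\F_t$-measurable interval $I$.
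\end{lemma}
\begin{proof}
Run these epochs with the reports of user $i$ suppressed, and let $\tilde Z_i$ be its service minus its requests in that run. If $i$ is silent in the actual run, the two runs agree. In the modified run, the service depends only on $\F_t$, the channels and the other users' requests. Given these, the number of requests of $i$ is Binomial$(\tau,p_i)$, whose point probabilities are at most $C/\sqrt\tau$.
\end{proof}

\begin{lemma}\label{lem:block}
There are $\tau_0$ and $q,\gamma_0\in(0,1)$, depending only on $\eta$, and $\gamma\in\{\gamma_0,64\}$, depending on $\eta$ and $n$, with the following property. Let $\tau\ge\tau_0$, $t+\tau\le T$ and $H=\gamma n\sqrt\tau$. Given $\F_t$, with probability at least $q$ both of the following hold:
\begin{enumerate}
\item[(a)] $\max_{s\le\tau}|W(t+s)-W(t)|\le H/16$;
\item[(b)] at least $qn$ reports are sent in epochs $t+1,\dots,t+\tau$, or $Q(t+\tau)\ge H$.
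\end{enumerate}
\end{lemma}
\begin{proof}
Condition on $\F_t$, and let $Z_i=Y_i(t+\tau)-Y_i(t)$. Note that $Q_i(t+\tau)\ge Z_i^+$.

\emph{Large $n$.} Take $\gamma=\gamma_0$. By Lemma~\ref{lem:silent}, we can choose $\gamma_0$ and $\tau_0$ so that $\PR(|\tilde Z_i|<12\gamma_0\sqrt\tau)\le1/8$. By Markov's inequality, with probability at least $3/4$, at least $n/2$ users have $|\tilde Z_i|\ge12\gamma_0\sqrt\tau$. By Kolmogorov's inequality, (a) fails with probability at most $512/(\gamma_0^2n)$. This is at most $1/4$ for $n\ge n_0:=2048/\gamma_0^2$. So both events hold with probability at least $1/2$.

Suppose that they hold and that fewer than $n/4$ reports are sent. Then at least $n/4$ of the users just counted are silent, so $\sum_i|Z_i|\ge3H$. Since $\sum_iZ_i=W(t+\tau)-W(t)$,
\[
Q(t+\tau)\ge\tfrac12\sum_i(|Z_i|+Z_i)\ge\tfrac12(3H-H/16)\ge H.
\]

\emph{Small $n$.} For $2\le n<n_0$, take $\gamma=64$. By Kolmogorov's inequality, with probability at least $7/8$ the partial sums of $c(\cdot)-c$ over the block stay within $2n\sqrt\tau=H/32$ of zero. Fix such channel states. The services that would be given if nobody reported are now determined. Some user $i$ would receive at least $p_i\tau-H/32$. Pick any $j\ne i$.

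Let $\PR'$ be the law under which users $i$ and $j$ have rates $p_i-2H/\tau$ and $p_j+2H/\tau$ in the block. These rates lie in $[0,1]$ if $\tau_0$ is large. Let $E$ be the event that every user's cumulative requests in the block stay within $2\sqrt\tau$ of their $\PR'$-mean. Kolmogorov's inequality gives $\PR'(E)\ge(15/16)^n$. Also,
\[
\EX\Big(\frac{d\PR'}{d\PR}\Big)^2\le\Big(1+\frac{4H^2}{\beta\tau^2}\Big)^{2\tau}\le\exp(8\cdot64^2n_0^2/\beta).
\]
By the Cauchy--Schwarz inequality, $\PR(E)$ is at least a positive constant.

The two changes of rate cancel, so $E$ implies (a). If $E$ holds and nobody reports, then $Z_i\ge2H-H/16\ge H$. If somebody reports, then (b) holds as long as $q\le1/n_0$. A small enough $q$ covers both ranges of $n$.
\end{proof}

We will divide time into $J=\lfloor T/\tau\rfloor\ge T/(2\tau)$ blocks of length $\tau\le T$. Call a block \emph{busy} if it contains at least $qn$ reports. The expected number of busy blocks is at most $K/q$.

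\subsection{Small budgets}
Take $\tau=\lfloor q^2T/(4K)\rfloor$, which is at least $\tau_0$ because $\rho\ge C$. Then $K/q\le qJ/2$, so some block is busy with probability at most $q/2$. By Lemma~\ref{lem:block}, $\EX Q\ge qH/2$ at the end of that block. Since $\EX W=0$ and $\psi$ is non-decreasing, $\EX\psi(T)\ge a_1n\sqrt{T/K}$ for a constant $a_1>0$. By Lemma~\ref{lem:walk}(i), both claims of the theorem follow when $K\le a_2n$, where $a_2=(a_1/6)^2$.

\subsection{Large budgets}
Let $K>a_2n$. For a small constant $a$, take $\tau=\lfloor a^2nT/K^2\rfloor$ for the general claim and $\tau=\lfloor a^2T/K\rfloor$ for the prescheduled claim. A small $a$ ensures $\tau\le T$ and $H\le\sqrt{nT}$. The hypothesis $\rho\ge C$ then ensures $\tau\ge\tau_0$ and $H\ge8n$. Since $\psi(T)\ge M(T)$ always, it suffices to show that
\begin{equation}\label{eq:goal}
\PR\big(\psi(T)-M(T)\ge H/2\big)\ge1/C.
\end{equation}

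\emph{Step 1: there are many bad times.} Call the end $t$ of a block \emph{bad} if $X(t)\le H/4$ and $Q(t)\ge H$. Let $B$ be the number of bad times, and put $\pi=H/(64\sqrt{nT})$.

By Lemma~\ref{lem:walk}(ii), each block starts with $X\le H/8$ with probability at least $\pi$. If it does, and (a) of Lemma~\ref{lem:block} holds, then it ends with $X\le H/4$. So each block is busy or has a bad end with probability at least $q\pi$.

For the general claim, $J\pi\ge\gamma K/(128a)$, so $K/q\le qJ\pi/2$ for small $a$. For the prescheduled claim, the busy blocks are fixed in advance. They number at most $K/q\le J/2$, and we sum over the others. In both cases,
\begin{equation}\label{eq:bad}
\EX B\ge qJ\pi/2.
\end{equation}

\emph{Step 2: bad times form many episodes.} An \emph{episode} starts at a bad time $s$. It ends at the first later time at which $W<W(s)-H/2$, and does not include that time. The first episode starts at the first bad time. Each later one starts at the first bad time at or after the end of its predecessor. Let $R$ be the number of episodes.

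At a bad time $t$ within an episode that started at $s$, we have $W(t)-W(s)\le X(t)\le H/4$. A further fall of $W$ by more than $H$ therefore ends the episode. By Lemma~\ref{lem:walk}(iii), this happens within $\ell=\lceil48H^2/(\beta n)\rceil$ epochs with conditional probability at least $1/4$. By the strong Markov property, given the history at its start, an episode contains at most $4(\ell/\tau+1)\le Cn$ bad times in expectation. Hence $\EX B\le Cn\,\EX R$.

\emph{Step 3: an unfinished episode forces a loss.} Suppose an episode starts at $s$ and has not ended by $T$. Then $\psi(T)\ge Q(s)-W(s)\ge H-W(s)$. Also $M(s)=X(s)-W(s)\le H/4-W(s)$, and $-W\le H/2-W(s)$ on $[s,T]$. So $\psi(T)-M(T)\ge H/2$.

By Lemma~\ref{lem:walk}(ii), each episode is unfinished with conditional probability at least $\pi$. At most one episode is unfinished, so these events are disjoint. With \eqref{eq:bad} and Step 2,
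\[
\PR\big(\psi(T)-M(T)\ge H/2\big)\ge\pi\,\EX R\ge\frac{qJ\pi^2}{Cn}.
\]
Finally, $J\pi^2\ge\gamma^2n/8192$, which proves \eqref{eq:goal}.\qed

\section{Proof of Theorem~\ref{thm:concave}}\label{app:concave}
Constants now depend on the instance. Write $\boldsymbol\psi=(\psi_i)_i$ for the pauses and $D=(D_i)_i$ for the numbers of requests at time $T$. Let $\psi_A=\sum_{i\in A}\psi_i$. Let $M_A$ be $M(T)$ computed from the requests of $A$ alone, so that $\psi_A\ge M_A$. Let
\[
U=cT-\sum_i(D_i-\psi_i)\ge\sum_iQ_i(T),
\]
with equality when all capacity is used. Since $c\ge1>p_i$, the set $A$ is nonempty, and $|A|\ge2$ for an exact fit.

\subsection{Reduction to a linear cost}
Write $\kappa\in\mathcal K$ as a convex combination of vertices. Concavity and uniqueness then give a constant $\gamma>0$ with
\begin{equation}\label{eq:sharp}
f(\kappa)-f(\kappa^*)\ge2\gamma\|\kappa-\kappa^*\|_1\quad\text{for all }\kappa\in\mathcal K.
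\end{equation}
Let $w_i=V_i'(\kappa_i^*)$. Let $i^*$ minimize $w_i$ over $A$, and put $w=w_{i^*}$. Let $k$ be the partly served user or, for an exact fit, a user outside $A$ with the largest $w_i$. Put $\lambda=w_k\ge0$, and let $\mathcal D$ be the set of users outside $A\cup\{k\}$.

Apply \eqref{eq:sharp} along feasible directions at $\kappa^*$. Moving service from $i^*$ to $k$ shows that $w>\lambda$. If $k$ is partly served, discarding some of its service shows that $\lambda>0$, and moving it to $j\in\mathcal D$ shows that $\lambda\ge w_j$. For an exact fit, $\lambda\ge w_j$ by the choice of $k$.

Define $\boldsymbol\psi^\circ$ by $\psi^\circ_{i^*}=M_A$, $\psi^\circ_i=0$ on the rest of $A$, $\psi^\circ_j=D_j$ on $\mathcal D$, and $\sum_i\psi_i^\circ=\sum_iD_i-cT$. Let $\Phi(\boldsymbol\psi)=Tf(\kappa^*)+\sum_iw_i(\psi_i-T\kappa_i^*)$. By concavity, the cost is at most $\Phi(\boldsymbol\psi)$. Moreover,
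\begin{equation}\label{eq:identity}
\Phi(\boldsymbol\psi)-\Phi(\boldsymbol\psi^\circ)=\sum_{i\in A}(w_i-w)\psi_i+(w-\lambda)(\psi_A-M_A)+\lambda U+\sum_{j\in\mathcal D}(\lambda-w_j)(D_j-\psi_j).
\end{equation}
Indeed, both sides are affine in $\boldsymbol\psi$, have the same coefficients, and vanish at $\boldsymbol\psi^\circ$. Every term on the right is nonnegative.

Put $G=\psi_A-M_A$ for an exact fit and $G=\psi_A-M_A+U$ otherwise. Let $B_T=\EX\Phi(\boldsymbol\psi^\circ)$.

\begin{lemma}\label{lem:linear}
There is $\gamma'>0$ such that every schedule, including a clairvoyant one, has expected cost at least $B_T+\gamma'\EX G-O(1)$.
\end{lemma}
\begin{proof}
Let $\omega=\|D/T-p\|_1+M_A/T$. Since $\sum_{i\in A}p_i\le c$, Doob's inequality gives $\EX\omega^2=O(1/T)$. Put $z=\|\boldsymbol\psi/T-\kappa^*\|_1$. The definitions give $\|\boldsymbol\psi^\circ/T-\kappa^*\|_1\le2\omega$ and $G/T\le2z+\omega$.

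The point with coordinates $(p_i-(D_i-\psi_i)/T)^+$ lies in $\mathcal K$ and is within $\omega$ of $\boldsymbol\psi/T$ in $\ell_1$. As $f$ is Lipschitz, \eqref{eq:sharp} yields, for $\gamma'\le\gamma/2$,
\[
f(\boldsymbol\psi/T)-\Phi(\boldsymbol\psi^\circ)/T-\gamma'G/T\ge\gamma z-C\omega.
\]
If $z\ge C\omega/\gamma$, the left side is nonnegative. Otherwise, Taylor's theorem gives $f(\boldsymbol\psi/T)\ge\Phi(\boldsymbol\psi)/T-O(\omega^2)$. Then, by \eqref{eq:identity}, the left side is at least $-O(\omega^2)$ for small enough $\gamma'$. Multiply by $T$ and take expectations.
\end{proof}

So the regret of a policy is at most $O(1)$ plus the expectation of \eqref{eq:identity}. The policies below use all capacity and never serve $\mathcal D$. In every epoch they give user $k$ at most some constant $\bar s<p_k$. A buffer holds less than one frame after a pause, so
\[
Q_k(T)\le1+\max_{0\le s\le T}\sum_{t=s+1}^T(\bar s-F_k(t)),
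\]
and $\EX Q_k(T)=O(1)$. Events of probability $O(1/T)$ add $O(1)$ to the regret.

In both cases, the policies attain expected cost $B_T+O(\log T)$ when $r$ is of order $\log T$. The clairvoyant cost is no larger. Lemma~\ref{lem:linear} then shows that, for $r\ge\log T$,
\begin{equation}\label{eq:G}
\text{regret at most }r\quad\Longrightarrow\quad\EX G=O(r).
\end{equation}
From here on, $n$ denotes $|A|$.

\subsection{Exact fit}
\emph{Upper bound.} Run \Alg\ on $A$ with $\theta_{i^*}=1$ and $S_i=\alpha_i$, with one change. Set
\[
x(t)=\min\{\max(z,0),\ n\eps(T-t)\},
\]
and send the overflow $\max(z,0)-x(t)$ to user $k$. Here $|z-x(t-1)|\le n\eps$, so the overflow is at most $2n\eps=\eta/2<p_k$. From the first overflow onward, $x(t)=n\eps(T-t)$ and $y$ is constant. Before it, the algorithm is unchanged.

The rates remain feasible, the recursion for $e_i$ is the same, and $\Delta$ still falls by at most $\eps/100$ per epoch. So Lemma~\ref{lem:corr} remains valid. On $\{\sigma=T+1\}$, so do \eqref{eq:psiy} and the bound $y(T)\le M_A+2n\delta$. On that event, $\psi_i\le3\delta$ for $i\in A\setminus\{i^*\}$, and $\psi_A-M_A\le5n\delta$. Since $x(T)=0$, we also have
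\[
\sum_{i\in A}Q_i(T)=\sum_{i\in A}(Y_i(T)+\psi_i)\le(-y(T)+2n\delta)+(y(T)+3n\delta)=5n\delta.
\]
By \eqref{eq:identity}, the regret is $O(\delta)$.

From the first overflow onward, $\Delta(t)=\delta+\eps(T-t)/100$. These epochs add $O(\log T)$ to \eqref{eq:self} and $O(1)$ to $\sum_t\Delta(t)^{-2}$. So the derivation of \eqref{eq:count} gives $O(\sqrt T/\delta+\log T)$ expected reports. Take $\delta$ to be a small constant multiple of $r$.

\emph{Lower bound.} Regard the users outside $A$ as part of the BS, and their requests as part of the seed. Then $A$ is a critically loaded system. Suppose a policy sends at most $K=a\sqrt T/r$ reports in expectation, for a small constant $a$. For large $T$, we have $K\ge1$ and $\rho\ge\sqrt T/K=r/a$. Theorem~\ref{thm:lower} gives $\EX G\ge r/(Ca)$. For small $a$, \eqref{eq:G} shows that the regret exceeds $r$.

\subsection{A partly served user}
Now $\mu=c-\sum_{i\in A}p_i$ lies in $(0,p_k)$. The walk of $A$ has positive drift, so $\EX M_A=O(1)$.

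\emph{Upper bound.} Let $\eps=\min\{\eta,\mu,p_k-\mu\}/(2n)$. Serve each $i\in A$ at rate $p_i+v_i(t)$, with $v_i(t)$ always truncated to $[-\eps,\eps]$, and give the rest to $k$. Let $L$ be a large constant multiple of $\log T$. By Hoeffding's inequality, with probability $1-O(1/T)$, each user's requests in every window of length $s$ are within $\sqrt{Ls}$ of their mean. We work on this event.

Put $s_0=T$, $s_{j+1}=\lceil6\sqrt{Ls_j}/\eps\rceil$ and $\Lambda=49L/\eps^2$. Then $s_{j+1}\le\sqrt{\Lambda s_j}$, so $s_j\le\Lambda T^{2^{-j}}$. Let $r'$ be a small constant multiple of $r$. The hypothesis $r\ge C\log T$ ensures $r'\ge4\Lambda$. Let $J$ be the first index with $s_J\le r'$, and reset $s_{J+1}=0$. Stage $j\in\{0,\dots,J\}$ runs from $T-s_j$ to $T-s_{j+1}$ and has length at least $s_j/2$. Each user in $A$ reports its lead at the start of stages $1,\dots,J$.

Within a stage, call the starting lead plus the accumulated $v_i$ the \emph{nominal lead}. In stage $j$ it differs from $Y_i$ by at most $\sqrt{Ls_j}$. In stage $0$, raise it at rate $\eps$ to $2\sqrt{LT}$ and hold it there. During this stage, $Y_i(t)\ge\min\{\eps t,2\sqrt{LT}\}-\sqrt{Lt}\ge-L/\eps$.

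In stage $j\ge1$, move the nominal lead linearly to $2\sqrt{Ls_j}$. By induction, the stage starts with $Y_i\in[\sqrt{Ls_{j-1}},3\sqrt{Ls_{j-1}}]$. The required change is at most $3\sqrt{Ls_{j-1}}\le\eps s_j/2$, so no truncation occurs. The nominal lead stays at least $\sqrt{Ls_j}$, so $Y_i\ge0$. The stage ends with $Y_i\in[\sqrt{Ls_j},3\sqrt{Ls_j}]$, which completes the induction.

Thus $\psi_i=O(L)$ and $Q_i(T)=O(L+\sqrt{Ls_J})$ for $i\in A$. By \eqref{eq:identity}, the regret is $O(r')$, and hence at most $r$. There are $nJ$ reports, where
\[
J\le1+\log_2\frac{\log T}{\log(r'/\Lambda)}.
\]
If $r'\ge\Lambda^2$, this is $O(\log(\log T/\log r))$. Otherwise $\log r=O(\log\log T)$, and $J=O(\log\log T)$ is again of that order.

\emph{Lower bound.} Fix $i\in A$ and a policy with regret at most $r$. Since $|Y_i(T)|\le\psi_i+Q_i(T)\le G+M_A$, \eqref{eq:G} gives $\EX|Y_i(T)|\le C_1r$ for a constant $C_1$.

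Now put $s_0=T$ and $s_{j+1}=\lfloor a\sqrt{s_j}\rfloor$ for a small constant $a$. Consider any $j$ with $s_{j+1}\ge4C_1r$, and the window $(T-s_j,T-s_{j+1}]$, whose length is at least $s_j/2$. By Lemma~\ref{lem:silent}, for small $a$,
\[
\PR\big(i\text{ is silent in the window and }|Y_i(T-s_{j+1})|<2cs_{j+1}\big)\le1/4.
\]
The lead changes by at most $c$ per epoch. So $|Y_i(T-s_{j+1})|\ge2cs_{j+1}$ implies $|Y_i(T)|\ge s_{j+1}$, which has probability at most $1/4$ by Markov's inequality. Hence user $i$ reports in the window with probability at least $1/2$.

These windows are disjoint. For large $T$, we have $s_{j+1}\ge s_j^{1/3}$ whenever $s_j\ge4C_1r$. So there are at least $\lfloor\log_3(\log T/\log(4C_1r))\rfloor$ such windows. This is $\Omega(\log(\log T/\log r))$ for $r\le T^{1/C}$.

\subsection{Rates on a known grid}
Serve nobody for $t_0=\lceil C\log T\rceil$ epochs, and then collect one count of requests from each user. By Hoeffding's inequality, rounding to the grid recovers $p$ with probability at least $1-1/T$. Run the policy above over the remaining epochs. Compared with that shorter run, each $\psi_i$ and $U$ increase by $O(t_0)$, and $M_A$ decreases by at most $ct_0$. So \eqref{eq:identity} increases by $O(\log T)$, and the expected number of reports increases by $O(1)$. The lower bounds already hold for known rates.\qed

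\end{document}
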